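# Limits on the Adaptation Time of Fan-Shaped Learning Automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Probabilistically-Switch-Action-on-Failure automaton (PSAFA) of Aggarwal, Liu and Levitin has one branch of states for each of its $r$ actions. It enters each branch at a fixed state, visits the branches in a circle, and may leave a branch from any state. We study its adaptation time $n$: the number of steps needed to bring the average regret down to $\varepsilon$, from the worst starting state and in the worst stationary environment. Throughout, $r$ is fixed and $\varepsilon\to0$. With suitable switching probabilities, the Optimistic PSAFA has $\varepsilon\ln n\to w_r=W((r-1)/e)$, where $W$ is the Lambert function and $w_r\sim\ln r$ for large $r$.

Our main result is that no finite automaton with one entry state per action can lower this constant by more than $2\ln\ln r+O(1)$. This holds with any number of states, with unequal branches, and with any rule for choosing the next action. The possible saving is at most $\ln2$ if the automaton shares its time equally when all actions are tied. It is zero if the choice of the next action does not depend on the penalty probability.

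We also analyze the automata that must retreat one penalty at a time before switching, as those of Tsetlin, Krinsky and Krylov do. The best of them has $\ln n=(w_r/4+o(1))\,\varepsilon^{-1}\ln\varepsilon^{-1}$, which is superpolynomially slower than the PSAFA.

# I. Introduction

A learning automaton (LA) repeatedly selects an action, receives a reward or a penalty, and changes its state. Since the work of Tsetlin (1962), fixed structure automata have mostly been judged by their limiting action probabilities (Narendra & Thathachar, 2012). A finite automaton cannot be optimal in every environment (Cover & Hellman, 1970; Liu & Halpern, 2020), but many families are $\varepsilon$-optimal (Oommen & Christensen, 1988; Economides & Kehagias, 2002). Limiting probabilities do not tell us which of these families recovers fastest after the environment changes.

Aggarwal, Liu and Levitin (n.d., 2022) designed the PSAFA with such recovery in mind. They showed that its Optimistic version is $\varepsilon$-optimal in all stationary environments. They also conjectured that the ability to switch from every state makes the PSAFA more adaptive than the classical designs. We prove a precise form of this conjecture, and we bound what any further redesign of the fan can achieve.

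The closest earlier result known to us is due to Feige, Koren and Tennenholtz (2014). In their two-armed hidden bandit model, they consider players who use only the rewards seen since the last switch. When the two arms differ by a fixed offset, the optimal regret of such players over $n$ steps is $\Theta(n/\log n)$. The exponential cost of forgetting at every switch is therefore their discovery. Their result leaves the constant in the exponent open, and their player can only stay or switch.

With three or more actions, an automaton can also choose *where* to go, and this choice carries information across the switch. Suppose that poor actions pass control clockwise and a better action passes it counterclockwise. The better action then receives half of all visits, however large $r$ is. It is thus conceivable that good routing removes the factor $w_r\sim\ln r$ from the exponent. Our main result, Theorem 4, shows that it does not.

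Section II defines the automata and the performance measure. Section III treats the Optimistic PSAFA, blind routing, the classical ladder automata, and arbitrary routing, in that order. Section IV discusses what remains open.

# II. Fundamental Concepts of Fan Automata

An **environment** is a vector $(c_1,\dots,c_r)\in[0,1]^r$ with $r\ge2$. Each use of action $u$ is penalized with probability $c_u$, independently of the past. We write $c^*=\min_uc_u$, and $\alpha(t)$ for the action at step $t$.

A **fan automaton** has the following structure.

* Its finite state set is divided into $r$ branches, and every state of branch $u$ selects action $u$.
* The next state is drawn from a distribution determined by the present state and the response.
* Each branch has one *entry state*, and every transition from another branch ends there.

A *visit* lasts from an entry into a branch until the next switch. When $c_u=c$, let $T_u(c)\ge1$ be the mean length of a visit to $u$, and let $P_{uj}(c)$ be the probability that the next branch is $j$, given that the visit ends. Thus $P_{uu}=0$. We distinguish three subclasses.

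* The automaton is **blind** if $P_{uj}(c)$ does not depend on $c$. For $r=2$, every fan automaton is blind.
* It is **impartial** if every action has long-run frequency $1/r$ whenever all $c_u$ are equal and positive.
* It is a **ladder** if the states of each branch have depths $1,2,\dots$, one state per depth, and three rules hold. A reward never lowers the depth. A penalty lowers it by at most one. A switch occurs only on a penalty at depth 1.

Every PSAFA is blind and impartial. The Tsetlin, Krinsky and Krylov automata are ladders, also when they ignore a fraction of the penalties. Every ladder is blind, since it leaves each branch from one state on one response.

An automaton is **$(\varepsilon,n)$-adaptive** if, for every environment and every starting state,

$$E\sum_{t=1}^n\big(c_{\alpha(t)}-c^*\big)\le\varepsilon n.\tag{1}$$

The least such $n$ is its **adaptation time**. The starting state is arbitrary because it is inherited from an earlier environment. If the penalty probabilities change at $k$ predetermined times during $t$ steps, (1) bounds the regret against the currently best action by $\varepsilon t+(k+1)n$.

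Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ refer to $\varepsilon\to0$ with $r$ fixed, and are uniform over automata. The Lambert function is defined by $W(x)e^{W(x)}=x$. The number $w=w_r=W((r-1)/e)$ satisfies

$$(r-1)/w=e^{1+w},\tag{2}$$

and $w_r=\ln r-\ln\ln r+O(1)$ as $r\to\infty$.

# III. The Adaptation Time of Fan Automata

We begin with a necessary condition and a sufficient condition for (1). In a given environment, let $H(j,u)$ be the mean time from the entry state of $j$ until branch $u$ is reached, with $H(u,u)=0$. It does not depend on $c_u$. Let $p_u$ be the long-run frequency of action $u$.

**Proposition 1.** Let a fan automaton be $(\varepsilon,n)$-adaptive, and let $c_v\ge2\varepsilon$ for all $v$. Then every branch is reached from every state in mean time at most $2n$. In particular, $T_u(c_u)\le2n$. Moreover,

$$\sum_jP_{uj}(c_u)H(j,u)=T_u(c_u)\,\frac{1-p_u}{p_u}.\tag{3}$$

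Let $A>0$ and $\Delta=\varepsilon(1+1/A)$. If $c_v\ge c_u+\Delta$ for all $v\ne u$, then

$$\sum_jP_{uj}(c_u)H(j,u)\le A\,T_u(c_u).\tag{4}$$

**Proof.** To bound the time needed to reach $u$, we may replace $c_u$ by 0. Spending $n$ steps outside $u$ then costs at least $2\varepsilon n$. By (1), this has probability at most $1/2$ from any state, and iteration gives the bound $2n$.

Entries into $u$ are renewal times, so the renewal-reward theorem gives (3). Applying (1) to consecutive blocks of $n$ steps shows that the long-run regret is at most $\varepsilon$. Under the last hypothesis this gives $\Delta(1-p_u)\le\varepsilon$, that is, $(1-p_u)/p_u\le A$. ∎

For the sufficient condition, put

$$\varepsilon'=\varepsilon(1-\varepsilon),\qquad\lambda=w(1+\varepsilon)/\varepsilon'=w/\varepsilon+O(1).$$

Consider an automaton with identical branches visited in a circle. Let $T(c)$ be the mean length of a visit, and let $\bar T(c)$ be the largest mean time to leave a branch from any of its states.

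**Proposition 2.** Suppose that $T(c)$ is finite for $c>0$ and

$$T(c')\le(1+\varepsilon)e^{-\lambda(c'-c)}T(c)\qquad(0<c\le c'\le1).\tag{5}$$

Suppose also that $\bar T(c)\le V$ for $c\ge\varepsilon'$, and $\bar T(c)\le B\,T(c)$ for $0<c<\varepsilon'$, where $B\ge1$. Then the automaton is $(\varepsilon,n)$-adaptive for every $n\ge2rBV/\varepsilon^2$.

**Proof.** By continuity of the left side of (1), we may assume $c^*=c_1>0$. Put $g_j=c_j-c^*-\varepsilon'$ and $\Gamma=\sum_j\max(g_j,0)\,T(c_j)$. Since $xe^{-\lambda x}\le1/(e\lambda)$, equations (5) and (2) give

$$\Gamma\le\frac{(r-1)(1+\varepsilon)e^{-\lambda\varepsilon'}}{e\lambda}\,T(c^*)\le\varepsilon'\,T(c^*).$$

Also $\Gamma\le(r-1)V$, because $g_j>0$ implies $c_j>\varepsilon'$.

Let $J$ be the number of visits to branch 1 that begin, after a switch, within the first $n$ steps. Every other branch has at most $J+1$ such visits. Each visit starts afresh, so by Wald's identity the positive terms of $\sum_{t\le n}g_{\alpha(t)}$ have mean total at most $V+\Gamma(EJ+1)$. Here $V$ covers the stay in the starting branch.

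Similarly, the mean number of these steps spent in branch 1 is at least $T(c^*)EJ-\bar T(c^*)$. Each such step contributes $-\varepsilon'\le-\Gamma/T(c^*)$. Hence

$$E\sum_{t\le n}g_{\alpha(t)}\le V+\Gamma+\Gamma\,\bar T(c^*)/T(c^*).$$

The last term is at most $V$ if $c^*\ge\varepsilon'$, and at most $\Gamma B$ otherwise. The regret is therefore at most $\varepsilon'n+2rBV\le\varepsilon n$. ∎

Under (5), the automaton is approximately at least as selective as an exponential choice rule of the type of Luce (1959).

## A. Optimistic Ж(r,D)

In the Optimistic PSAFA Ж$(r,D)$, a visit starts at depth 1. A penalty at depth $d$ causes a switch to the next branch with probability $\theta_d$. In every other case the depth becomes $\min(d+1,D)$. We use either of two schedules for $d<D$:

* *Harmonic:* $\theta_d=1/(d+1)$, where $D$ is the least integer with $\sum_{d<D}\theta_d\ge\lambda$.
* *Constant:* $\theta_d=1/\lceil\lambda\rceil$, with $D=\lceil\lambda\rceil^2+1=O(\varepsilon^{-2})$.

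Define

$$Q_d(c)=\prod_{k<d}(1-c\theta_k),\qquad U(c)=\sum_{d<D}Q_d(c),\qquad\theta_D=\varepsilon\,Q_D(1)/U(1).$$

A small exit probability at the extreme state is a device of Hellman and Cover (1970).

**Theorem 1.** With either schedule, the Optimistic PSAFA is $(\varepsilon,n)$-adaptive for some $n$ with $\ln n\le w/\varepsilon+O(\ln\varepsilon^{-1})$.

**Proof.** We have $T(c)=U(c)+Q_D(c)/(c\theta_D)$. The ratio $U/Q_D$ increases with $c$, so $U(c)\le\varepsilon Q_D(c)/\theta_D$ and

$$\frac{Q_D(c)}{c\theta_D}\le T(c)\le(1+\varepsilon)\frac{Q_D(c)}{c\theta_D}.$$

Since $-\frac{d}{dc}\ln Q_D(c)\ge\sum_{d<D}\theta_d\ge\lambda$, condition (5) holds.

For small $\varepsilon$, both schedules satisfy

$$\theta_d\le\tfrac12,\qquad\sum_{d<D}\theta_d\le\lambda+1,\qquad\sum_{d<D}\theta_d^2\le1,\qquad1\le U(1)\le\lambda+1,\qquad Q_D(1)\le1/D.$$

From $\ln(1-x)\ge-x-x^2$ on $[0,\frac12]$ we get $Q_D(c)\ge e^{-c(\lambda+1)-1}$. Thus

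$$D\le1/\theta_D\le(\lambda+1)e^{\lambda+2}/\varepsilon,\qquad\bar T(c)\le D+\frac1{c\theta_D}\le\frac2{c\theta_D}.$$

Proposition 2 applies with $V=2/(\varepsilon'\theta_D)$ and $B=2/Q_D(\varepsilon')=O(1)$. ∎

## B. Blind Routing

**Theorem 2.** Every blind $(\varepsilon,n)$-adaptive fan automaton has $\ln n\ge w/\varepsilon-O(1)$.

**Proof.** Take $A=w$ in Proposition 1, and let $2\varepsilon\le c\le1-\Delta$. Let $p_u$ and $H$ refer to the environment in which all penalty probabilities equal $c+\Delta$. Lowering $c_u$ to $c$ changes neither $P_{uj}$ nor $H(j,u)$. Hence (3) and (4) give

$$w\,T_u(c)\ge T_u(c+\Delta)\,(1-p_u)/p_u.$$

The inequality of arithmetic and geometric means, applied to each $1-p_u=\sum_{v\ne u}p_v$, gives $\prod_u(1-p_u)/p_u\ge(r-1)^r$. Put $F(c)=\frac1r\sum_u\ln T_u(c)$. By (2),

$$F(c)-F(c+\Delta)\ge1+w=w\Delta/\varepsilon.\tag{6}$$

Since $0\le F\le\ln2n$ on $[2\varepsilon,1]$, adding $\lfloor(1-2\varepsilon)/\Delta\rfloor$ such inequalities proves the theorem. ∎

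## C. Ladder Automata

**Theorem 3.** The least adaptation time of a ladder automaton satisfies

$$\ln n=\big(w/4+o(1)\big)\,\varepsilon^{-1}\ln\varepsilon^{-1}.$$

**Proof.** *Lower bound.* Fix a branch of an $(\varepsilon,n)$-adaptive ladder. Let $c\ge2\varepsilon$ and $x=(1-c)/c$. Let $z_d$ be the mean time to pass from depth $d$ to depth $d-1$, where depth 0 means a switch. These times are finite by Proposition 1. So the probability $b_d$ that a penalty at depth $d$ causes this step is positive.

Let $a_{dk}$ and $a'_{dk}$ be the probabilities that a reward and a penalty, respectively, lead from depth $d$ to depth at least $k$. Conditioning on the first step and dividing by $c$ gives

$$b_dz_d=1+x+\sum_{k>d}(x\,a_{dk}+a'_{dk})\,z_k.\tag{7}$$

By downward induction, every $z_d$ is a polynomial in $x$ with nonnegative coefficients. So is $T_u$, which is a sum of some of the $z_d$. Therefore $F$ is a convex function of $y=\ln x$.

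Apply (6) at $c=1/2$. The interval $[\frac12,\frac12+\Delta]$ corresponds to an interval of $y$ that ends at 0 and has length $4\Delta(1+O(\Delta^2))$. By convexity, the slope of $F$ is at least $(1-o(1))w/(4\varepsilon)$ for all $y\ge0$. At $c=2\varepsilon$ we have $y=\ln\varepsilon^{-1}-O(1)$. The bound now follows from $F(1/2)\ge0$ and $F(2\varepsilon)\le\ln2n$.

*Upper bound.* We use a Krinsky automaton that ignores most penalties. The branches form a circle and are entered at depth 1. A reward leads to depth $D$. A penalty lowers the depth by one with probability $\eta$, and otherwise changes nothing. Equation (7) gives

$$z_d=\frac{(1+x/\eta)^{D-d}}{c\eta},\qquad T=z_1,\qquad\bar T\le D\,T.$$

Consequently,

$$-\frac{d}{dc}\ln T\ge\frac{D-1}{c\,(1-(1-\eta)c)}\ge4(1-\eta)(D-1).$$

Take $\eta=1/\ln\varepsilon^{-1}$ and $D-1=\lceil\lambda/(4(1-\eta))\rceil$. Then (5) holds, and Proposition 2 applies with $B=D$ and $V=D\,T(\varepsilon')$. Finally, $\ln V=(w/4+o(1))\varepsilon^{-1}\ln\varepsilon^{-1}$. ∎

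## D. Arbitrary Routing

**Theorem 4.** Let a fan automaton be $(\varepsilon,n)$-adaptive.

(a) In all cases, $\varepsilon\ln n\ge W(1/e)-o(1)$.

(b) If the automaton is impartial, then $\varepsilon\ln n\ge W(r/(2e))-o(1)$.

(c) For every integer $s\ge4$ with $6s^3<r$, and with no further assumption on the automaton,

$$\varepsilon\ln n\ge\Big(1-\frac3s\Big)\ln\frac r{6s^3}-o(1).$$

Since $W(2x)\le W(x)+\ln2$, the constant in (b) is at least $w_r-\ln2$. For large $r$, the choice $s=\lceil\ln r\rceil$ makes the constant in (c) at least $w_r-2\ln\ln r-C_0$, where $C_0$ is absolute.

The proof measures the distance between two branches by worst-case travel times. These distances grow as better actions are admitted into the environment. Routing can slow their growth only by opening routes that worse actions did not offer, and we show that this resource runs out.

Fix a constant $A>0$, to be chosen separately for each part. Put $\Delta=\varepsilon(1+1/A)$ and $N=\lfloor(1-2\varepsilon)/\Delta\rfloor$. An action has *level* $l\in\{0,\dots,N\}$ if its penalty probability is $1-l\Delta$. We write $T^l_u$ and $P^l_{uj}$ for the corresponding visit parameters, and $p^l_u$ for the frequency of $u$ when all actions have level $l$. An *$l$-environment* gives each action a level at most $l$. Define:

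* $h_l(j,u)$, the maximum of $H(j,u)$ over $l$-environments;
* $\rho_l(u,v)=h_l(u,v)+h_l(v,u)$;
* $q_l(j,i,u)$, for $i\ne u$, the maximum over $l$-environments of the probability of reaching $i$ before $u$ from the entry state of $j$. It equals 1 for $j=i$ and 0 for $j=u$.

All three are nondecreasing in $l$. The function $h_l$ inherits the triangle inequality from $H$, so $\rho_l$ is a metric. By Proposition 1, $1\le\rho_l(u,v)\le4n$ for $u\ne v$. For $l\ge1$ and $i,j\ne u$, put

$$\sigma_l(u,i;j)=q_l(j,i,u)\,\frac{h_{l-1}(i,u)}{h_{l-1}(j,u)},\qquad\sigma_l(u,i)=\max_{j\ne u}\sigma_l(u,i;j).$$

**Proposition 3.** Let $u\ne i$. Then (8) holds for $l\ge0$, and (9)–(11) hold for $l\ge1$:

$$h_l(j,u)\ge q_l(j,i,u)\,h_l(i,u),\tag{8}$$

$$\sum_jP^l_{uj}\,h_{l-1}(j,u)\le A\,T^l_u,\tag{9}$$

$$h_{l-1}(u,j)\le A\,h_l(j,u),\tag{10}$$

$$\rho_{l-1}(u,i)\le A\,(p^l_u+p^l_i)\max\{\sigma_l(u,i),\sigma_l(i,u)\}\,\rho_l(u,i).\tag{11}$$

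**Proof.** The first step is the standard policy improvement argument (Bertsekas & Tsitsiklis, 1991). Fix $u$, and choose an $l$-environment that maximizes $\sum_jH(j,u)$. We claim that

$$H(v,u)\ge T^m_v+\sum_jP^m_{vj}H(j,u)\qquad(v\ne u,\ m\le l).\tag{12}$$

If (12) fails, give $v$ level $m$. Then $H(\cdot,u)$ is a subsolution of the hitting time equations of the new environment, strictly so at $v$. Iterating these equations shows that no hitting time has decreased and that the one from $v$ has increased. This contradicts the choice of environment.

Iterating (12) in any $l$-environment shows that $H(j,u)=h_l(j,u)$ for all $j$ simultaneously. Also by (12), the value of $h_l(\cdot,u)$ along the sequence of visited branches, stopped at $u$, is a supermartingale in every $l$-environment. Optional stopping gives (8).

For (9), take the environment that attains $h_{l-1}(\cdot,u)$, give $u$ level $l$, and apply (4).

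For the last two claims, give all actions level $l$. Let $j=v_0,v_1,\dots,v_k=u$ be the branches visited until $u$ is reached. The triangle inequality gives $h_{l-1}(u,j)\le\sum_{t<k}h_{l-1}(v_{t+1},v_t)$. By (9), the mean of this sum is at most $A\,E\sum_{t<k}T^l_{v_t}\le A\,h_l(j,u)$. This is (10).

Next, consider a round trip from $u$ to $i$ and back. Its mean length is at most $\rho_l(u,i)$. The number of visits to $u$ during the trip is geometric with some mean $1/f$, where by (9)

$$f\le\sum_jP^l_{uj}\,q_l(j,i,u)\le\frac{\sigma_l(u,i)\,A\,T^l_u}{h_{l-1}(i,u)}.$$

The renewal-reward theorem gives $T^l_u/f\le p^l_u\,\rho_l(u,i)$. Hence

$$h_{l-1}(i,u)\le A\,p^l_u\,\sigma_l(u,i)\,\rho_l(u,i).$$

Adding the same inequality with $u$ and $i$ exchanged gives (11). ∎

It remains to control $\sigma_l$. We may assume $\ln n\le r/\varepsilon$, since otherwise Theorem 4 holds trivially. Thus $\ln4n=O(N)$. Call a level $l\ge2$ **regular** if

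$$\rho_l\le(\ln N)\,\rho_{l-2}\ \text{ for all pairs},\qquad q_l-q_{l-1}\le N^{-1/2}\ \text{ for all triples}.$$

By monotonicity, the first condition fails at $O(N/\ln\ln N)$ levels and the second at $O(\sqrt N)$ levels. So all but $o(N)$ levels are regular.

Put $K=(1+A)\ln N$. We write $x\lesssim y$ if $x\le K^Cy$, where $C$ depends only on $r$. Monotonicity and (10) give $\rho_{l-2}(u,v)\le(1+A)h_{l-1}(u,v)$. At a regular level, therefore,

$$\rho_l(u,v)\le K\,h_{l-1}(u,v).\tag{13}$$

By (8) at level $l-1$, regularity and (13),

$$\sigma_l(u,i;j)\le1+N^{-1/2}K\,\rho_l(u,i)/\rho_l(u,j).$$

Hence, uniformly over regular levels,

$$\rho_l(u,i)\lesssim\rho_l(u,j)\quad\text{implies}\quad\sigma_l(u,i;j)\le1+o(1).\tag{14}$$

Call $\{u,i\}$ **close** at a regular level if $\rho_l(u,i)\lesssim\min\{\rho_l(u,j),\rho_l(i,j)\}$ for all other $j$. For a close pair, (11) and (14) give

$$\ln\frac{\rho_l(u,i)}{\rho_{l-1}(u,i)}\ge-\ln\big(A(p^l_u+p^l_i)\big)-o(1).\tag{15}$$

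To add up (15) over levels, we must know that the close pairs cannot keep changing. The next proposition shows that one hierarchy describes all regular levels. It is similar in spirit to the hierarchies of metastability theory (Freidlin & Wentzell, 1984).

**Proposition 4.** For small $\varepsilon$, there is a rooted binary tree whose leaves are the actions and which has the following property. If $S$ is the set of leaves below a node, then at every regular level

$$\rho_l(u,v)\lesssim\rho_l(u,j)\qquad(u,v\in S,\ j\notin S).\tag{16}$$

**Proof.** Call a set $S$ with $2\le|S|<r$ *tight* at a regular level $l$ if its $\rho_l$-distance from its complement is at least $K^2$ times its diameter. In that case, let $j,j'\in S$ and $u\notin S$. By (8) and (13),

$$q_l(j,u,j')\le h_l(j,j')/h_l(u,j')\le1/K.$$

Thus $q_m(j,j',u)\ge1-1/K$ for $m=l$, and by monotonicity for all $m\ge l$. Now (8) gives

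$$h_m(j,u)\ge(1-1/K)\,h_m(j',u)\qquad(j,j'\in S,\ u\notin S,\ m\ge l).\tag{17}$$

Suppose that $S'$ is tight at a regular level $m\ge l$, and that there are $j\in S\cap S'$, $j'\in S\setminus S'$ and $u\in S'\setminus S$. By (17) and (13),

$$\rho_m(j,u)\ge(1-1/K)\,\rho_m(j',u)/K.$$

Tightness of $S'$ gives $\rho_m(j,u)\le\rho_m(j',u)/K^2$, a contradiction when $K>2$. Hence any two sets that are ever tight are nested or disjoint. Choose a binary tree in which each of them is the leaf set of a node.

To prove (16), put $b=3K^2$ and suppose $\rho_l(u,v)>b^r\rho_l(u,j)$. Consider the closed balls about $u$ of radii $b^t\rho_l(u,j)$, for $t=0,\dots,r$. All of them contain $u$ and $j$, and none contains $v$. Two consecutive balls coincide, and this ball is tight because $b-1\ge2K^2$. It is neither nested with $S$ nor disjoint from it, a contradiction. ∎

**Proof of Theorem 4.** *(a)* Take $A=W(1/e)$. By (10), $\rho_l\ge\rho_{l-1}/A=e^{1+A}\rho_{l-1}$. Hence $\ln4n\ge N(1+A)=A/\varepsilon-O(1)$.

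*(b)* Take $A=W(r/(2e))$. The tree has two sibling leaves, and by (16) they are close at every regular level. The right side of (15) is $\ln(r/(2A))-o(1)=1+A-o(1)$. At the other levels $\rho_l$ does not decrease. Hence $\ln4n\ge(1+A-o(1))N=(A-o(1))/\varepsilon$.

*(c)* Take $A=s$, $k=s^2+2$ and $L=\ln4n+\sqrt N$. Sibling leaves may now have large frequencies, so we need more candidates.

*Step 1: a block of small frequency.* Call an internal node a *link* if exactly one of its children is a leaf. If there are $\nu$ pairs of sibling leaves, then there are $r-2\nu$ links, and they form at most $2\nu-1$ descending paths. These paths contain at least $(r-2\nu k)/k$ disjoint runs of $k$ consecutive links.

A *block* is a pair of sibling leaves, or the set of $k$ leaves attached to one of these runs. Either $\nu\ge r/(3k)$ or there are at least $r/(3k)$ runs. The blocks are disjoint, so some block $X$ satisfies $\sum_{l=1}^Np^l(X)\le3kN/r$, where $p^l(X)=\sum_{u\in X}p^l_u$.

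Put $\gamma_l=-\ln(A\,p^l(X))$. We will find a set $G$ of levels with

$$|G|\ge(1-1/s-o(1))N,\qquad\sum_{l\in G}\gamma_l\le(1+1/s)L+o(N).\tag{18}$$

If $X$ is a sibling pair, the regular levels form such a set by (15). Otherwise, list $X$ from the bottom of the run as $u_1,\dots,u_k$. Let $S_0$ be the leaf set of the sibling of $u_1$, and let $S_m=S_{m-1}\cup\{u_m\}$. Each $S_m$ is the leaf set of a node.

*Step 2: three consecutive leaves.* For $2\le m\le k$, put $\delta_m(l)=\rho_l(u_{m-1},u_m)$. At regular levels,

$$\delta_m\lesssim\delta_{m+1}\quad(m<k),\qquad\delta_m\lesssim\rho_l(x,y)\quad(x\in S_{m-1},\ y\notin S_{m-1}).\tag{19}$$

The first relation is (16) for $S_m$. For the second, (16) for $S_{m-1}$ gives $\rho_l(x,u_{m-1})\lesssim\rho_l(x,y)$. Also $\rho_l(x,u_m)\lesssim\rho_l(x,y)$, trivially if $y=u_m$ and by (16) for $S_m$ otherwise. The triangle inequality completes the proof of (19).

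At a regular level, the $s^2$ numbers $\ln(\delta_{m+1}/\delta_m)$, $2\le m<k$, have sum at most $\ln4n$. Each is at least $-O(\ln K)$, so their positive parts have sum at most $L$. At most $s$ of them exceed $L/s$. By averaging, there is an $m$ such that

$$\delta_{m+1}(l)\le e^{L/s}\,\delta_m(l)\tag{20}$$

at all but at most $N/s$ regular levels.

Fix this $m$, and write $(a,u,i)=(u_{m-1},u_m,u_{m+1})$ and $S=S_{m-1}$. Let $l_0$ be the first regular level at which $S$ is tight, or the last regular level if there is none. Let $G$ consist of the regular levels other than $l_0$ that satisfy (20). It has the size required in (18).

*Step 3: the levels before $l_0$.* At a regular level $l<l_0$, the pair $\{a,u\}$ is close. For $j\notin S_m$ the required bounds follow from (16). For $j\in S_{m-2}$, we have $\delta_m\lesssim\rho_l(j,u)$ by (19). Furthermore,

$$\delta_m\lesssim\operatorname{dist}(S,S^c)\lesssim\operatorname{diam}S\lesssim\rho_l(j,a).$$

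These three relations follow from (19), from the failure of tightness, and from (16) for $S_{m-2}$, respectively. Summing (15) and then using (19), we obtain

$$\sum_{l\in G,\ l<l_0}\gamma_l\le\ln\rho_{l_0}(a,u)+o(N)\le\ln\rho_{l_0}(u,i)+o(N).\tag{21}$$

*Step 4: the levels after $l_0$.* Let $l\in G$ with $l>l_0$, so that $S$ was tight at $l_0$. We now follow the pair $\{u,i\}$. By (16) and (19), $\rho_l(i,u)\lesssim\rho_l(i,j)$ for all $j\ne i$. By (16), $\rho_l(u,i)\lesssim\rho_l(u,j)$ for all $j\notin S\cup\{u\}$. Thus (14) controls every term of $\sigma_l(i,u)$ and $\sigma_l(u,i)$, except the terms $\sigma_l(u,i;j)$ with $j\in S$.

For $j\in S$, equations (13), (19) and (20) give

$$h_{l-1}(j,u)\ge R\,h_{l-1}(i,u),\qquad R=K^{-C}e^{-L/s},$$

for a suitable constant $C\ge0$. For $j,j'\in S$, equations (17) and (8) give

$$h_{l-1}(j,u)\ge(1-1/K)\,q_{l-1}(j',i,u)\,h_{l-1}(i,u).$$

For every level $t$, define $R_t=\max\{R,\ \max_{j\in S}q_t(j,i,u)\}$. The last two bounds show that $\sigma_l(u,i;j)\le(1+o(1))R_l/R_{l-1}$ for $j\in S$. Hence (11) gives

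$$\gamma_l\le\ln\frac{\rho_l(u,i)}{\rho_{l-1}(u,i)}+\ln\frac{R_l}{R_{l-1}}+o(1).$$

Both $\rho_l$ and $R_l$ are nondecreasing, and $R\le R_l\le1$. Therefore

$$\sum_{l\in G,\ l>l_0}\gamma_l\le\ln4n-\ln\rho_{l_0}(u,i)+L/s+o(N).$$

Adding (21) proves (18).

*Step 5: the constant.* By Jensen's inequality and the choice of $X$,

$$\sum_{l\in G}\gamma_l\ge|G|\ln\frac{r\,|G|}{3kAN}\ge|G|\ln\frac r{6s^3}.$$

The last step holds for small $\varepsilon$ because $3s(s^2+2)/(1-1/s)<6s^3$. Now combine this with (18) and with $\varepsilon N\to(1+1/s)^{-1}$. Since $(1-1/s)/(1+1/s)^2\ge1-3/s$, part (c) follows. ∎

The table collects the results. Each entry concerns the least adaptation time in the class, up to a factor $1+o(1)$ as $\varepsilon\to0$.

| Class | $\varepsilon\ln n$ |
|---|---|
| Ladder automata | $(w_r/4)\ln\varepsilon^{-1}$ |
| Optimistic PSAFA, best schedule | $w_r$ |
| Blind fan automata, including all with $r=2$ | $w_r$ |
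| Impartial fan automata | between $W(r/(2e))$ and $w_r$ |
| All fan automata, $r$ large | between $w_r-2\ln\ln r-C_0$ and $w_r$ |

# IV. Conclusions and Future Work

The Optimistic PSAFA has a large advantage over the classical ladders. If its adaptation time is $n$, the best ladder needs $n^{(1/4+o(1))\ln(1/\varepsilon)}$ steps. The cause is the convexity in Theorem 3. A ladder that separates nearly tied actions at $c=1/2$ must stay much longer than necessary on actions with small $c$, and is then slow to find a still better action.

Little more can be gained within the fan structure. When the routing is blind, no other branch design improves the constant $w_r$. Arbitrary routing can lower it only by a fraction that vanishes as $r$ grows.

The obstacle is the single entry state, since finite automata without that restriction adapt in polynomial time. For example, an automaton can sample each action $m=O(\varepsilon^{-2}\ln(r/\varepsilon))$ times, play the empirical best for $O(rm/\varepsilon)$ steps, and repeat. An arbitrary starting state spoils only one such period.

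We have not determined whether routing gives any improvement at all for $r\ge3$, that is, whether the constant is exactly $w_r$ for all fan automata. Our lower bounds also use the worst starting state. The corresponding constants for a prescribed starting state, and for specific models of a switching environment, are left for future work.

# References

Aggarwal, P. S., Liu, C., & Levitin, L. (n.d.) *An Analytical Model of a New Type of Learning Automata.*

Aggarwal, P. S., Liu, C., & Levitin, L. (2022) A new class of learning automata: The Probabilistically-Switch-Action-on-Failure automaton: Part 1 – Analytical models, TechRxiv preprint 19425761.

Bertsekas, D. P., & Tsitsiklis, J. N. (1991) An analysis of stochastic shortest path problems, *Mathematics of Operations Research*, vol. 16(3), pp. 580–595.

Cover, T. M., & Hellman, M. E. (1970) The two-armed-bandit problem with time-invariant finite memory, *IEEE Transactions on Information Theory*, vol. 16(2), pp. 185–195.

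Economides, A. A., & Kehagias, A. (2002) The STAR automaton: Expediency and optimality properties, *IEEE Transactions on Systems, Man, and Cybernetics, Part B*, vol. 32(6), pp. 723–737.

Feige, U., Koren, T., & Tennenholtz, M. (2014) Chasing ghosts: Competing with stateful policies, arXiv:1407.7635.

Freidlin, M. I., & Wentzell, A. D. (1984) *Random Perturbations of Dynamical Systems.* Springer.

Hellman, M. E., & Cover, T. M. (1970) Learning with finite memory, *Annals of Mathematical Statistics*, vol. 41(3), pp. 765–782.

Liu, X., & Halpern, J. Y. (2020) Bounded rationality in Las Vegas: Probabilistic finite automata play multi-armed bandits, *Proceedings of the 36th Conference on Uncertainty in Artificial Intelligence*, arXiv:2006.16950.

Luce, R. D. (1959) *Individual Choice Behavior.* Wiley.

Narendra, K. S., & Thathachar, M. A. L. (2012) *Learning Automata: An Introduction.* Dover.

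Oommen, B. J., & Christensen, J. P. R. (1988) ε-optimal discretized linear reward-penalty learning automata, *IEEE Transactions on Systems, Man, and Cybernetics*, vol. 18(3), pp. 451–458.

Tsetlin, M. L. (1962) On the behavior of finite automata in random media, *Automation and Remote Control*, vol. 22, pp. 1210–1219.
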